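# Stability Windows of Simultaneous Perturbation Stochastic Approximation with Gradient Averaging on the Sphere Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

On the noise-free sphere in dimension $N$, Simultaneous Perturbation Stochastic Approximation (SPSA) with $W$ averaged $\pm1$ gradient estimates converges in mean square exactly when its constant gain is below $W/(N+W-1)$. This paper asks how large the gain can be if almost sure convergence is required instead. For $W=1$ the limit is the same. With averaging, the supremum of the almost surely stable gains is $W^{(1+o(1))W}$ as $W\to\infty$, uniformly over all $N\ge4W$ with $NW$ even. The reason is that at many algebraic gains the algorithm reaches the optimizer in finitely many steps, and each such gain lies in an open window of stable gains. For even $N$, $W\ge2$ and large $N/W$, the stable set has at least $\lfloor N/32\rfloor$ connected components. For large $N/W$, however, its part above $(1+\varepsilon)W/N$ has a total length that is doubly exponentially small in $N$. At every stable gain the iterates converge in distribution under constant noise, and converge locally under state-dependent noise.

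Keywords: stochastic gradient approximation, almost sure stability, Lyapunov exponent, finite termination, sphere model

## 1. Introduction

The gain, or gradient step size factor, largely decides whether SPSA [2] converges. Finck and Beyer [1] studied its influence on the sphere model for a variant that averages $W$ gradient estimates per iteration. Without noise, the expected function value decreases if and only if the gain $a>0$ satisfies

$$a<\frac{W}{N+W-1}. \tag{1}$$

The right-hand side is at most $1$, which is the stability limit of exact gradient descent. Mean square criteria have since been found for general quadratic functions, both for zeroth-order methods [4] and for stochastic gradient descent [5]. They also describe an interval of gains.

Single runs are governed by a Lyapunov exponent rather than by a second moment [3, 6, 7]. One might expect this to move the endpoint in (1) a little. Two questions arise, which do not appear to have been considered for SPSA. *Do the gains that give almost sure convergence form an interval? How large can such a gain be?*

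The following answers are obtained.

- If $N/W$ is large, criterion (1) is nearly correct for almost all gains. Above $(1+\varepsilon)W/N$, convergence requires the gain to be within $\exp(-e^{\kappa N})$ of a finite set, where $\kappa=\kappa(\varepsilon)>0$ (Theorem 1).
- Exceptional gains do occur. Let $N\ge8$, and let either $N$ be even and $W\ge2$, or $W\ge4$ be even. Then there are explicit families of gains at which SPSA terminates in finite time. For large $N/W$ they produce at least $\lfloor N/32\rfloor$ separate windows of convergence (Theorem 2 and Corollary 1).
- For $N\ge4W$ and $NW$ even, the supremum of the stable gains is $W^{(1+o(1))W}$ as $W\to\infty$ (Theorem 3).
- If $N\ge3$ and $W$ are both odd, no gain gives finite termination from all initial points (Theorem 4).

These results describe the limit $t\to\infty$ in exact arithmetic. They are not recommendations for tuning. In high dimension, a run inside one of the windows typically moves away from the optimizer for an exponentially long time before it converges.

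Section 2 fixes the notation. Section 3 analyzes the noise-free model and Section 4 treats the two noise models of [1]. Section 5 relates the results to earlier stability criteria, and Section 6 lists what remains open. Appendix A states the theorems quoted from the literature. The main algebraic step is carried out in Appendix B.

## 2. SPSA with constant gain and averaged gradients

Let $f(\mathbf x)=\mathbf x^{\mathrm T}\mathbf x$ on $\mathbb R^N$. In iteration $t$, the algorithm draws $W$ independent vectors $\boldsymbol\Delta_w$ uniformly from $\{\pm1\}^N$ and sets

$$\mathbf x^{(t+1)}=\mathbf x^{(t)}-\frac aW\sum_{w=1}^W\frac{f(\mathbf x^{(t)}+c\boldsymbol\Delta_w)-f(\mathbf x^{(t)}-c\boldsymbol\Delta_w)}{2c}\,\boldsymbol\Delta_w .$$

Both $a>0$ and $c>0$ are constant. Let $D^{(t)}\in\{\pm1\}^{N\times W}$ have the $\boldsymbol\Delta_w$ as its columns. Then

$$\mathbf x^{(t+1)}=A(D^{(t)})\,\mathbf x^{(t)},\qquad A(D)=I-\frac1M DD^{\mathrm T},\qquad M=\frac W{2a}. \tag{2}$$

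A finite product of matrices $A(D)$ with a common gain will be called a *word*. Put $P_t=A(D^{(t)})\cdots A(D^{(1)})$. By Theorem A1, the Lyapunov exponent

$$\lambda(a)=\lim_{t\to\infty}\frac1t\log\|P_t\|=\inf_{t\ge1}\frac1t\,\mathrm E\log\|P_t\|\in[-\infty,\infty) \tag{3}$$

exists almost surely (a.s.).

If $\lambda(a)<0$, SPSA converges a.s. at an exponential rate from every initial point. If $\lambda(a)>0$, it diverges a.s. from Lebesgue almost every initial point. To see the latter, take a standard normal $\mathbf x^{(1)}$. The event $\|P_t\mathbf x^{(1)}\|\le t^{-2}\|P_t\|$ has probability $O(t^{-2})$, and the Borel–Cantelli lemma applies.

Three sets of gains are needed:

- the *stable* gains $\mathcal S(N,W)$, for which $\lambda(a)<0$;
- the *resonant* gains $\mathcal R(N,W)$, for which some $A(D)$ is singular;
- the *terminating* gains $\mathcal T(N,W)$, for which some word is zero.

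The resonant gains are the numbers $W/(2\mu)$, where $\mu$ is a nonzero eigenvalue of some $D^{\mathrm T}D$.

Every finite sequence of sign matrices a.s. occurs in a run. At a terminating gain, SPSA therefore a.s. reaches the optimizer in finite time from every initial point. Hence $\mathcal T\subseteq\mathcal S\cap\mathcal R$.

By (3), $\lambda$ is an infimum of continuous functions with values in $[-\infty,\infty)$. Thus $\mathcal S$ is open, and **every terminating gain lies in an open interval of stable gains**. The same argument shows that a stable gain remains stable under sufficiently small changes of the Hessian.

The quality gain derived in [1] amounts to

$$\mathrm E\|A(D)\mathbf x\|^2=\Big(1-4a+\frac{4a^2(N+W-1)}W\Big)\|\mathbf x\|^2 .$$

By Jensen's inequality, all gains satisfying (1) are stable. For $W=1$ the only possible eigenvalues of $A(D)$ are $1$ and $1-2aN$, so no step reduces the norm when $a\ge1/N$. Consequently $\mathcal S(N,1)=(0,1/N)$.

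## 3. Analysis of the set of stable gains

### 3.1. Divergence Away from the Resonant Gains

The first step is to bound the resonant gains. Let $D$ have rank $r$, and let $B$ consist of $r$ independent rows of $D$. The matrices $D^{\mathrm T}D$ and $B^{\mathrm T}B$ have the same kernel, and their difference is positive semidefinite. Every nonzero eigenvalue $\mu$ of $D^{\mathrm T}D$ is therefore at least the smallest eigenvalue of $BB^{\mathrm T}$.

The integer matrix $BB^{\mathrm T}$ has determinant at least $1$ and trace $rW$. By the inequality of arithmetic and geometric means, the product of its $r-1$ largest eigenvalues is at most $eW^{r-1}$. This yields

$$\mu\ge\frac1{eW^{W-1}},\qquad \max\mathcal R\le\frac e2W^W. \tag{4}$$

If $a\ge eW^W$, every eigenvalue of every symmetric matrix $A(D)$ has modulus at least $1$, and the distance to the optimizer never decreases. Thus

$$\sup\mathcal S(N,W)\le eW^W\quad\text{for all }N,W. \tag{5}$$

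Each off-diagonal entry of $D^{\mathrm T}D$ takes at most $N+1$ values, so

$$|\mathcal R|\le W(N+1)^{W(W-1)/2}. \tag{6}$$

The eigenvalues $\mu$ are algebraic integers of degree at most $W$ whose conjugates lie in $[0,NW]$. The difference of two distinct ones is a nonzero algebraic integer of degree at most $W^2$, with all conjugates of modulus at most $NW$. The product of these conjugates is a nonzero integer. Hence the difference has modulus at least $(NW)^{1-W^2}$, and

$$|a-a'|\ge\tfrac12(NW)^{-W^2-1}\quad\text{for distinct }a,a'\in\mathcal R. \tag{7}$$

Next, $\lambda$ is bounded from below. Let $\mu_1,\dots,\mu_W$ be the eigenvalues of the random matrix $D^{\mathrm T}D$. From $\|P_t\|^N\ge|\det P_t|$ one obtains

$$N\lambda(a)\ge \mathrm E\sum_{j=1}^W\log\Big|1-\frac{2a\mu_j}W\Big| . \tag{8}$$

Fix $\varepsilon>0$ and let $a\ge(1+\varepsilon)W/N$. By Theorem A2, there are $C,\kappa>0$ depending only on $\varepsilon$ such that, for $N\ge CW$, the event

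$$\min_j\mu_j\ge\frac{1+\varepsilon/2}{1+\varepsilon}\,N \tag{9}$$

fails with probability $p\le2e^{-2\kappa N}$. On this event each summand in (8) is at least $\log(1+\varepsilon)$.

Suppose that $a$ has distance at least $\delta=\exp(-e^{\kappa N})$ from $\mathcal R$. A summand with $\mu_j=0$ vanishes. Any other summand equals $\log(|a_j-a|/a_j)$ with $a_j=W/(2\mu_j)\in\mathcal R$. By (4),

$$\frac NW\lambda(a)\ge(1-p)\log(1+\varepsilon)-p\,\big(e^{\kappa N}+1+W\log W\big).$$

After increasing $C$, the right-hand side is positive.

Since $W\le N$, the bounds in (6) and (7) are $\exp(\pm O(N^2\log N))$. A further increase of $C$ therefore ensures that $2\delta|\mathcal R|\le\sqrt\delta$ and that the gaps in (7) exceed $2\delta$. In particular, $\lambda>0$ at the midpoint of any two consecutive resonant gains in $[(1+\varepsilon)W/N,\infty)$. This proves the first result.

**Theorem 1.** *For every $\varepsilon>0$ there are $C,\kappa>0$ with the following properties. Let $N\ge CW$, $\delta=\exp(-e^{\kappa N})$ and $\mathcal U=[(1+\varepsilon)W/N,\infty)$.*

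*(a) If $a\in\mathcal U$ has distance at least $\delta$ from $\mathcal R$, then $\lambda(a)>0$.*

*(b) The Lebesgue measure of $\mathcal S\cap\mathcal U$ is at most $\sqrt\delta$.*

*(c) Distinct elements of $\mathcal T\cap\mathcal U$ lie in distinct connected components of $\mathcal S$.*

For $a\in\mathcal U$, a step can reduce the distance to the optimizer only when (9) fails. Convergence at such gains is thus invisible in simulations whose length is polynomial in $N$.

### 3.2. Constructing Terminating Gains

A matrix $A(D)$ acts as the identity on a subspace of dimension at least $N-W$. At large gains it can annihilate some directions, but it expands others strongly. The idea is to confine the unwanted part of each step to one half of the space and to annihilate the other half. A symmetry then exchanges the two halves.

First let $N=2n$ and $W\ge2$. For $\mathbf y\in\mathbb R^n$ define

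$$\mathbf d(\mathbf y)=(y_1,-y_1,\dots,y_n,-y_n)^{\mathrm T},\qquad \mathbf s(\mathbf y)=(y_1,y_1,\dots,y_n,y_n)^{\mathrm T}.$$

Let $K=\mathbf d(\mathbb R^n)$, so that $K^\perp=\mathbf s(\mathbb R^n)$. Operators on $K$ are written in the coordinates $\mathbf y$.

Suppose that all factors of a word $V$ leave $K$ invariant and that $VK=\{0\}$. The factors are symmetric, so they also leave $K^\perp$ invariant. The range of $V$ therefore lies in $K^\perp$. The matrix $Z=\operatorname{diag}(1,-1,\dots,1,-1)$ exchanges $K$ and $K^\perp$, and $ZA(D)Z=A(ZD)$. Hence $ZVZ$ is a word that annihilates $K^\perp$, and

$$(ZVZ)\,V=0. \tag{10}$$

It is thus enough to annihilate $K$. For $\mathbf u\in\{-1,0,1\}^n$, let $\bar{\mathbf u}$ be the indicator vector of the zero entries of $\mathbf u$. Write $\mathbf 1$ for an all-ones vector. The following columns are sign vectors, and their contributions to $DD^{\mathrm T}$ leave $K$ invariant.

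| Columns of $D$ | Contribution to $DD^{\mathrm T}$ on $K$ |
|---|---|
| $\mathbf s(\mathbf 1)$ | $0$ |
| $\mathbf d(\mathbf b)$ with $\mathbf b\in\{\pm1\}^n$ | $2\mathbf b\mathbf b^{\mathrm T}$ |
| the pair $\mathbf s(\bar{\mathbf u})+\mathbf d(\mathbf u)$, $\ \mathbf s(\bar{\mathbf u})-\mathbf d(\mathbf u)$ | $4\mathbf u\mathbf u^{\mathrm T}$ |

In the last row the mixed terms of the two outer products cancel. This is where averaging is used.

Fill all unused columns with $\mathbf s(\mathbf 1)$ and write $M=4m$. Then the operators

$$T_{\mathbf u}=I-\frac1m\mathbf u\mathbf u^{\mathrm T}\qquad\text{and}\qquad I-\frac1m\cdot\frac{BB^{\mathrm T}}2 \tag{11}$$

are available on $K$, for all $\mathbf u\in\{-1,0,1\}^n$ and all $B\in\{\pm1\}^{n\times w}$ with $w\le W$.

The simplest case is $m=1$. There $T_{\mathbf e_i}$ sets the $i$th coordinate to zero, and (10) gives a zero word of length $N$. So $a=W/8$ is terminating in every even dimension.

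For general $m$ no such projections are at hand, and $m$ may be irrational. The following statement covers this case. Its proof is given in Appendix B.

**Proposition 1.** *Let $H$ be an integer $n\times n$ matrix of rank $r$ with a real eigenvalue $m\ne0$, and let $n\ge\max\{4,2r\}$. Then some finite product of the matrices*

$$I-\frac1m\mathbf u\mathbf u^{\mathrm T}\quad(\mathbf u\in\{-1,0,1\}^n),\qquad I-\frac1mQHQ^{\mathrm T}\quad(Q\text{ a signed permutation matrix})$$

*is zero.*

Two choices of $H$ will be used. The first is $H=\mathbf u\mathbf u^{\mathrm T}$, where $\mathbf u$ has $j$ nonzero entries, so that $m=j$. The second is $H=BB^{\mathrm T}/2$ with $w$ even, which is an integer matrix of rank at most $w$. Here $m=\mu/2$ for a nonzero eigenvalue $\mu$ of $BB^{\mathrm T}$. In both cases all matrices in Proposition 1 have the form (11). Hence $a=W/(8m)$ is terminating whenever $n$ satisfies the condition of the proposition.

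Now let $N=2n+1$, and let $W\ge4$ be even. Take the last row of $D$ to be $\mathbf 1^{\mathrm T}$, and require each of the other rows to have sum zero. If $D'$ denotes these $2n$ rows, then

$$A(D)=A(D')\oplus(1-W/M).$$

The previous construction can be carried out under this restriction, with $M=8m$:

- The pair in the last row of the table, together with the negatives of these two columns, contributes $8\mathbf u\mathbf u^{\mathrm T}$ and yields $T_{\mathbf u}$.
- Let $4\mid w$ and let all rows of $B$ have sum zero. Two such rows differ in an even number of positions, so $H=BB^{\mathrm T}/4$ is an integer matrix. The columns $\mathbf d(\mathbf b)$, with $\mathbf b$ running through the columns of $B$, yield $I-H/m$.
- The number of unused columns is even. They are filled with pairs $\mathbf s(\mathbf 1),-\mathbf s(\mathbf 1)$.

Signed permutations of the rows preserve zero row sums. Proposition 1 and (10) therefore give a word that is a multiple of $\mathbf e_N\mathbf e_N^{\mathrm T}$. Exchanging coordinates $1$ and $N$ gives a word that is a multiple of $\mathbf e_1\mathbf e_1^{\mathrm T}$. Their product is zero. The gain is $a=W/(16m)$, with $m=j$ or $m=\mu/4$. Altogether, the following has been shown.

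**Theorem 2.** *Let $n=\lfloor N/2\rfloor\ge4$. Below, $\mu$ denotes any nonzero eigenvalue of $BB^{\mathrm T}$, where $B\in\{\pm1\}^{n\times w}$ and $w\le\min\{W,n/2\}$.*

*(a) Let $N$ be even and $W\ge2$. Then $W/(8j)$ is terminating for $j=1,\dots,n$. If $w$ is even, $W/(4\mu)$ is terminating.*

*(b) Let $N$ be odd and $W\ge4$ be even. Then $W/(16j)$ is terminating for $j=1,\dots,n$. If $4\mid w$ and all rows of $B$ have sum zero, $W/(4\mu)$ is terminating.*

Two consequences follow. The first uses $w=W$ in part (a). The second applies Theorem 1(c) with $\varepsilon=1$ to the gains $W/(16j)$ with $j\le N/32$.

**Corollary 1.** *(a) If $N$ and $W$ are even and $N\ge4W$, then*

$$\tfrac12\,\mathcal R(N/2,W)\subseteq\mathcal T(N,W)\subseteq\mathcal R(N,W).$$

*(b) There is an absolute constant $C$ such that, in both cases of Theorem 2, $\mathcal S(N,W)$ has at least $\lfloor N/32\rfloor$ connected components whenever $N\ge CW$.*

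Part (a) says that the trivial necessary condition for termination, the existence of one singular update, becomes sufficient once the dimension is doubled and the gain is halved.

### 3.3. The Largest Stable Gain

By Theorem 2, large terminating gains come from sign matrices with a small nonzero singular value. Such a matrix is needed with exactly $n$ rows, each of sum zero, and with a bound that does not depend on $n$.

Let $N\ge4W$, $n=\lfloor N/2\rfloor$ and

$$w=4\lfloor W/4\rfloor,\qquad s=\lceil w^{2/3}\rceil,\qquad q=w-s.$$

All asymptotics refer to $W\to\infty$.

Take the $0/1$ matrix $X$ of order $q-1$ from Theorem A3 and set

$$B_0=\begin{pmatrix}1&\mathbf 1^{\mathrm T}\\ \mathbf 1&\mathbf 1\mathbf 1^{\mathrm T}-2X\end{pmatrix}\in\{\pm1\}^{q\times q}.$$

The Schur complement of the upper left entry is $-2X$, so the lower right block of $B_0^{-1}$ is $-X^{-1}/2$. Hence some column of $B_0^{-1}$ has norm at least $q^{(1/2-o(1))q}$.

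Multiply the columns of $B_0$ by independent random signs. This does not change the column norms of $B_0^{-1}$. By Hoeffding's inequality, the probability that some row sum has modulus at least $s$ is at most $2q\exp(-s^2/(2q))$, which is less than $1$ for large $W$. Fix signs for which no row sum is that large. After reordering the rows $\mathbf b_1,\dots,\mathbf b_q$ of $B_0$, there is a vector $\mathbf v$ with

$$B_0\mathbf v=\mathbf e_1,\qquad\|\mathbf v\|^2\ge W^{(1-o(1))W}.$$

The matrix $B$ is now built in three steps.

1. Extend each $\mathbf b_i$ to a row $(\mathbf b_i,\mathbf z_i)\in\{\pm1\}^w$ of sum zero. This is possible because $q\equiv s\pmod 2$ and the row sums have modulus less than $s$. For the same reason $\mathbf z_2$ contains both signs.
2. The differences of rearrangements of $\mathbf z_2$ span the sum-zero subspace of $\mathbb R^s$. Add $s-1$ rows $(\mathbf b_2,\mathbf z)$, with $\mathbf z$ a rearrangement of $\mathbf z_2$, such that the vectors $\mathbf z-\mathbf z_2$ form a basis of this subspace.
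3. Add copies of $(\mathbf b_2,\mathbf z_2)$ until there are $n$ rows.

The resulting matrix has zero row sums and rank $q+s-1=w-1$. Its kernel is therefore spanned by $\mathbf 1$. Moreover, $B$ maps $(\mathbf v,\mathbf 0)$ to $\mathbf e_1$. By the Cauchy–Schwarz inequality, the projection of $(\mathbf v,\mathbf 0)$ onto $\mathbf 1^\perp$ has squared norm at least $(1-q/w)\|\mathbf v\|^2$. The smallest nonzero eigenvalue of $B^{\mathrm T}B$ thus satisfies

$$\mu\le\frac{w}{s\|\mathbf v\|^2}\le W^{-(1-o(1))W}.$$

If $NW$ is even, Theorem 2 shows that $W/(4\mu)$ is terminating. Together with (5), this gives the main result.

**Theorem 3.** *For all $N$ and $W$ one has $\sup\mathcal S(N,W)\le eW^W$. As $W\to\infty$, uniformly over all $N\ge4W$ with $NW$ even,*

$$\boxed{\ \sup\mathcal S(N,W)=W^{(1+o(1))W}\quad\text{and}\quad\max\mathcal T(N,W)=W^{(1+o(1))W}.\ }$$

### 3.4. Parity Obstructions

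The parity condition cannot be dropped from the statement about $\mathcal T$. At a terminating gain, $M$ is an eigenvalue of an integer matrix and hence an algebraic integer.

Let $N\ge3$ and $W$ be odd. Reduce a vanishing product of matrices $MI-DD^{\mathrm T}$ modulo a prime ideal above $2$ in the ring of integers of $\mathbb Q(M)$. Every factor becomes $MI-J$, where $J=\mathbf 1\mathbf 1^{\mathrm T}$, so this matrix would be nilpotent. But modulo $2$ the matrix $J$ is idempotent of rank one. Thus $MI-J$ has both $M$ and $M-1$ as eigenvalues, a contradiction.

Next let $N\ge4$ be even, and let $M$ be an integer that is not divisible by $4$. Write $\mathcal O$ for the rationals with odd denominator, and put

$$\mathcal L=\Big\{\mathbf x\in\mathcal O^N:\sum_i x_i\in2\mathcal O\Big\}.$$

Every sign vector $\boldsymbol\Delta$ lies in $\mathcal L$ and is congruent to $\mathbf 1$ modulo $2$. For $\mathbf x\in\mathcal L$ one has $\boldsymbol\Delta^{\mathrm T}\mathbf x/M\in\mathcal O$. Hence $A(D)\mathbf x$ lies in $\mathcal L$ and is congruent to $\mathbf x$ or $\mathbf x+\mathbf 1$ modulo $2$. No word can therefore annihilate $\mathbf e_1+\mathbf e_2$.

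Finally, for $W=2$ the eigenvalues of $D^{\mathrm T}D$ are the integers $N\pm\boldsymbol\Delta_1^{\mathrm T}\boldsymbol\Delta_2\le2N$. Combining these facts with Theorem 2(a) yields the following.

**Theorem 4.** *(a) If $N\ge3$ and $W$ are odd, then $\mathcal T(N,W)$ is empty.*

*(b) If $N\ge4$ is even, every rational terminating gain has the form $W/(8j)$ with a positive integer $j$.*

*(c) If $N\ge8$ is even, then $\mathcal T(N,2)=\{1/(4j):j=1,\dots,N/2\}$.*

## 4. The sphere with constant and with state-dependent noise

As in [1], let each function evaluation of iteration $t$ carry independent normal noise of strength $\sigma_\epsilon(\mathbf x^{(t)})$. The update becomes

$$\mathbf x^{(t+1)}=A(D^{(t)})\mathbf x^{(t)}+\sigma_\epsilon(\mathbf x^{(t)})\,\boldsymbol\eta^{(t)},\qquad \boldsymbol\eta^{(t)}=-\frac{a}{\sqrt2\,cW}D^{(t)}\boldsymbol\zeta^{(t)},$$

with independent standard normal vectors $\boldsymbol\zeta^{(t)}\in\mathbb R^W$. Fix $a\in\mathcal S$. The two arguments below are standard consequences of a negative Lyapunov exponent; compare [10] and [7].

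For constant $\sigma_\epsilon$, reversing the order of the first $t$ draws shows that $\mathbf x^{(t+1)}$ has the same law as

$$P_t^{\mathrm T}\mathbf x^{(1)}+\sigma_\epsilon\sum_{j=1}^tP_{j-1}^{\mathrm T}\boldsymbol\eta^{(j)},\qquad P_0=I.$$

This expression converges a.s., since $\|P_j\|$ decays exponentially and $\|\boldsymbol\eta^{(j)}\|$ grows subexponentially.

For state-dependent noise, $\sigma_\epsilon(\mathbf x)=2\sigma_\epsilon^*\|\mathbf x\|^2/N$ with constant $\sigma_\epsilon^*$. By (3), there is an $L$ with $\mathrm E\log\|P_L\|<0$. For $\|\mathbf x^{(1)}\|\le1$, induction on $j$ gives

$$\|\mathbf x^{(j+1)}-P_j\mathbf x^{(1)}\|\le Y\|\mathbf x^{(1)}\|^2\qquad(j\le L), \tag{12}$$

where $Y\ge1$ is a polynomial in $\|\boldsymbol\eta^{(1)}\|,\dots,\|\boldsymbol\eta^{(L)}\|$. By monotone convergence, $\mathrm E\log(\|P_L\|+\rho Y)<0$ for some $\rho\in(0,1]$.

Evaluate this logarithm on consecutive blocks of $L$ iterations. Let $S_k$ be the sum of the first $k$ values, with $S_0=0$. This random walk has negative drift, so its supremum is a.s. finite. On the event $\|\mathbf x^{(1)}\|\exp(\sup_kS_k)\le\rho$, induction yields

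$$\|\mathbf x^{(kL+1)}\|\le\|\mathbf x^{(1)}\|\,e^{S_k}\quad\text{for all }k.$$

These iterates tend to zero exponentially. So do the intermediate ones, by (12), because the copies of $Y$ grow subexponentially. The probability of the event tends to $1$ as $\mathbf x^{(1)}\to\mathbf 0$.

**Corollary 2.** *Let $a\in\mathcal S(N,W)$. Under constant noise, $\mathbf x^{(t)}$ converges in distribution to a law that does not depend on $\mathbf x^{(1)}$. Under state-dependent noise, the probability that $\mathbf x^{(t)}\to\mathbf 0$ tends to $1$ as $\mathbf x^{(1)}\to\mathbf 0$.*

## 5. Comparison with earlier stability criteria

The mean square analysis of [1] has a recent counterpart in the work of Song et al. [4], who treat general quadratic functions, momentum and averaged estimators. Mulayoff and Michaeli [5] determine the interval of mean square stable gains for mini-batch stochastic gradient descent. Such criteria cannot detect the windows. At a terminating gain above the limit (1), almost every run ends at the optimizer while the expected function value grows exponentially.

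On the almost sure side, Gerencsér and Vágó [3] prove exponential convergence of noise-free SPSA for small constant gains. Chemnitz and Engel [7] show that the sign of a Lyapunov exponent decides local stability of stochastic gradient descent. Their regularity assumption excludes singular update matrices, which are the source of the effects found here.

The closest earlier work is that of Ziyin et al. [6]. For scalar updates $x\mapsto(1-ah)x$ they obtain the criterion $\mathrm E\log|1-ah|<0$. They also report irregular phase boundaries for a model that separates into scalar recursions. The principle that a vanishing product opens a window is already visible in this criterion, because a singular scalar is zero. For SPSA with $N>W$, no single update is zero, and Theorem 4 shows that singular updates need not produce a zero word at all.

Whether a finite set of matrices has a zero product is the mortality problem, which is undecidable in general [9]. Orthogonal perturbation sequences, as used in deterministic versions of SPSA [11], give zero products of commuting projections. Proposition 1 instead builds elementary matrices out of the nonsingular updates. This makes irrational gains accessible, and with them the ill-conditioned matrices of Alon and Vũ [8].

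## 6. Summary and Conclusion

Averaging gradient estimates changes the shape of the almost sure stability region of SPSA on the sphere. Without averaging, the region is the interval predicted by the quality gain. With averaging, and under the parity and size conditions stated above,

a) it has a number of components that grows at least linearly in $N$,

b) it extends to gains of size $W^{(1+o(1))W}$,

c) its part above $(1+\varepsilon)W/N$ has doubly exponentially small measure.

Some cases are not settled. If $N\ge3$ and $W\ge3$ are odd, there are no terminating gains, but it is not proved that there are no windows. A natural conjecture is that $\sup\mathcal S=(1+o(1))W/N$ for fixed odd $W$ as $N\to\infty$ through odd values. The construction also does not cover $W=2$ in odd dimension. Finally, the zero words of Proposition 1 can be very long, and no lower bound on the widths of the windows has been derived.

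## Appendix A. Theorems Quoted from the Literature

**Theorem A1** [12]. *Let $P_t$ be the product of $t$ independent, identically distributed square matrices drawn from a finite set. Then $t^{-1}\log\|P_t\|$ converges a.s. to $\inf_t t^{-1}\mathrm E\log\|P_t\|\in[-\infty,\infty)$.*

**Theorem A2** [13, Theorem 5.39, for sign matrices]. *There are absolute constants $C_0,c_0>0$ such that, for uniform $D\in\{\pm1\}^{N\times W}$ with $N\ge W$ and every $\tau\ge0$, the smallest singular value of $D$ is at least $\sqrt N-C_0\sqrt W-\tau$ with probability at least $1-2e^{-c_0\tau^2}$.*

**Theorem A3** [8]. *The largest modulus of an entry of $X^{-1}$, over all invertible $X\in\{0,1\}^{k\times k}$, is $k^{(1/2+o(1))k}$ as $k\to\infty$.*

## Appendix B. Deriving Proposition 1

Put $\varphi=1/m$, $F=\mathbb Q(m)$, $d=[F:\mathbb Q]$ and $R=\mathbb Z[\varphi]$. The conjugates of $m$ are distinct nonzero eigenvalues of $H$, so $d\le r$.

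The number $m$ satisfies a monic integer equation of degree $d$. Dividing this equation by $m^{d-1}$ shows that $m\in R$. Thus $R=\mathbb Z[m][1/m]$, and $\varphi$ is a unit of the Noetherian ring $R$.

Every nonzero ideal of $R$ has finite index. Indeed, it contains a nonzero integer $\ell$, and $R/\ell R$ is a localization of the finite ring $\mathbb Z[m]/\ell\mathbb Z[m]$.

Let $\Sigma$ be the semigroup generated by the matrices in Proposition 1, the signed permutation matrices, and the nonzero scalar matrices over $F$. The family in Proposition 1 is closed under conjugation by signed permutations. In any product, the added generators can therefore be collected on the left, where they form an invertible factor. **It suffices to prove that $0\in\Sigma$.**

Let $\Gamma$ be the group of invertible elements of $\Sigma$ whose inverses also lie in $\Sigma$.

### B.1. Inverting the short updates

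Let $\mathbf u\in\{-1,0,1\}^n$ have $k\in\{1,2,3\}$ nonzero entries, all among the first four coordinates. The vectors

$$(u_1,u_2,u_3,u_4),\quad(-u_2,u_1,-u_4,u_3),\quad(-u_3,u_4,u_1,-u_2),\quad(-u_4,-u_3,u_2,u_1),$$

padded with zeros, are orthogonal and have squared norm $k$. The product of the four corresponding matrices $T$ multiplies the first four coordinates by $1-k\varphi$ and fixes the others. Multiplying the $n$ cyclic shifts of this product gives

$$T_{\mathbf u}X=(1-k\varphi)^4I\quad\text{for some }X\in\Sigma.$$

If $m\in\{1,2,3\}$, the choice $k=m$ proves the proposition. Assume from now on that $m\notin\{1,2,3\}$. Then all these matrices $T_{\mathbf u}$ lie in $\Gamma$.

### B.2. Generating the elementary matrices

Write $E_{ij}(\xi)=I+\xi\mathbf e_i\mathbf e_j^{\mathrm T}$ for $i\ne j$. Let $E_n(R)$ be the group generated by these matrices with $\xi\in R$. The aim of this step is to show $E_n(R)\subseteq\Gamma$.

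Only the first three coordinates are involved, and $T_{\mathbf u}$ is indexed by the first three entries of $\mathbf u$. Put $\alpha=1-\varphi$ and $\beta=1-3\varphi$. Direct multiplication gives

$$T_{101}T_{100}^{-1}T_{110}=\begin{pmatrix}\alpha&-\varphi&-\varphi\\-\varphi&\alpha&0\\-\varphi&\varphi^2/\alpha&\alpha\end{pmatrix}=T_{111}+\varphi\,\mathbf e_2\mathbf e_3^{\mathrm T}+\frac\varphi\alpha\,\mathbf e_3\mathbf e_2^{\mathrm T}.$$

Since $T_{111}^{-1}=I+(\varphi/\beta)\mathbf 1\mathbf 1^{\mathrm T}$, it follows that

$$G:=T_{111}^{-1}T_{101}T_{100}^{-1}T_{110}=\begin{pmatrix}1&\boldsymbol\ell^{\mathrm T}\\ \mathbf 0&G'\end{pmatrix}\in\Gamma,\qquad\boldsymbol\ell^{\mathrm T}=\frac{\varphi^2}\beta\Big(\frac1\alpha,\ 1\Big),$$

for some $2\times2$ matrix $G'$. With $T_{100}=\operatorname{diag}(\alpha,1,1)$ and $T_{001}=\operatorname{diag}(1,1,\alpha)$, two commutators yield

$$U:=G^{-1}T_{100}GT_{100}^{-1}=\begin{pmatrix}1&-\varphi\boldsymbol\ell^{\mathrm T}\\ \mathbf 0&I\end{pmatrix},\qquad U^{-1}T_{001}^{-1}UT_{001}=E_{13}(\varphi^4/\beta).$$

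The set $\{\xi\in F:E_{13}(\xi)\in\Gamma\}$ is an additive group. Conjugation by $T_{100}$ shows that it is closed under multiplication by $\alpha$. It is therefore a module over $\mathbb Z[\alpha]=R$. It contains $\varphi^4/\beta$, and $\beta m^4\in R$, so it contains $1$ and hence all of $R$. Conjugating by permutations gives

$$E_n(R)\subseteq\Gamma. \tag{B.1}$$

### B.3. Moving vectors

For $\mathbf x\in R^n$, let $\langle\mathbf x\rangle$ be the ideal generated by its entries. The following fact is of the familiar stable range type [14]:

$$\langle\mathbf x\rangle=\langle\mathbf x'\rangle\quad\Longrightarrow\quad\mathbf x'\in E_n(R)\,\mathbf x. \tag{B.2}$$

To prove it, expand the entries of $\mathbf x$ in a rational basis of $F$. This represents $\mathbf x$ by a rational $n\times d$ matrix. Integer row reduction moves $\mathbf x$ to a vector supported on the first $d$ coordinates. In the same way, move $\mathbf x'$ to a vector supported on the last $d$ coordinates. Neither ideal changes, and the two supports are disjoint because $n\ge2d$.

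Each entry of either reduced vector is an $R$-linear combination of the entries of the other. Elementary operations therefore lead from $\mathbf x$ to $\mathbf x+\mathbf x'$ and then to $\mathbf x'$. This proves (B.2).

The same row reduction, applied to a finite list of generators, shows that every ideal of $R$ can be generated by $d$ elements.

### B.4. Annihilating a vector

The lattice $\mathbb Z^n\cap\ker H$ is a direct summand of $\mathbb Z^n$ of rank $n-r$. It is thus spanned by the last $n-r$ columns of some matrix in $\mathrm{SL}_n(\mathbb Z)=E_n(\mathbb Z)\subseteq\Gamma$. Conjugating $I-\varphi H$ by this matrix gives an element

$$\Lambda=\begin{pmatrix}\Lambda_0&0\\ \Lambda_1&I_{n-r}\end{pmatrix}\in\Sigma$$

with entries in $R$ and $\det\Lambda_0=0$.

This singular matrix can be used to shrink ideals. Let $\mathfrak b\subset\mathfrak a$ be ideals whose quotient is a simple $R$-module, say $\mathfrak a/\mathfrak b\cong R/\mathfrak m$ with $\mathfrak m$ maximal. Choose

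- an element $g\in\mathfrak a\setminus\mathfrak b$;
- a vector $\mathbf y\in R^r$, nonzero modulo $\mathfrak m$, with $\Lambda_0\mathbf y\equiv\mathbf 0\pmod{\mathfrak m}$, which exists because $\det\Lambda_0=0$;
- a vector $\mathbf h\in R^{n-r}$ whose entries generate $\mathfrak b$, which exists because $n-r\ge d$.

Then

$$\Lambda\begin{pmatrix}g\mathbf y\\ \mathbf h-g\Lambda_1\mathbf y\end{pmatrix}=\begin{pmatrix}g\Lambda_0\mathbf y\\ \mathbf h\end{pmatrix}.$$

The entries of the input vector generate $\mathfrak b+\sum_iRgy_i$. This ideal equals $\mathfrak a$, because some $y_i$ lies outside $\mathfrak m$. The entries of the output vector generate $\mathfrak b$, because $g\mathfrak m\subseteq\mathfrak b$. By (B.1) and (B.2), every vector with ideal $\mathfrak a$ is therefore mapped by some element of $\Sigma$ to a vector with ideal $\mathfrak b$.

Now let $\mathbf x\in R^n$ be nonzero. Choose a nonzero $\mathbf z\in R^n$ with $\Lambda\mathbf z=\mathbf 0$. After multiplying $\mathbf z$ by a nonzero entry of $\mathbf x$, one has $\langle\mathbf z\rangle\subseteq\langle\mathbf x\rangle$. The quotient of these ideals is finite, so they are joined by a finite chain of ideals with simple quotients.

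Descend along this chain to a vector with ideal $\langle\mathbf z\rangle$, move that vector to $\mathbf z$ by (B.2), and apply $\Lambda$. The result is zero. Thus every vector in $R^n$ is annihilated by some element of $\Sigma$.

### B.5. The zero product

Let $P\in\Sigma$ have minimal rank, and suppose that $P\ne0$. The entries of $P$ lie in $F$, the field of fractions of $R$, so its range contains a nonzero $\mathbf x\in R^n$. By B.4 there is a $P'\in\Sigma$ with $P'\mathbf x=\mathbf 0$. Then $P'P\in\Sigma$ has smaller rank than $P$, a contradiction. Hence $0\in\Sigma$, which proves Proposition 1. $\square$
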